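# A short proof of strong consistency of the Priestley-Chao estimator with martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Priestley-Chao estimator in the fixed design model $Y_i=g(x_i)+\varepsilon_i$, with Lipschitz regression function and kernel and martingale difference errors. Chen (2021) stated four strong consistency theorems for it, under moment conditions on the errors and rate conditions on the mesh and bandwidth. One short argument, with no truncation of the errors, proves the last three at full strength. We show that the first is false as printed. The same argument proves it for identically distributed errors, which its original proof tacitly assumes, and more generally for stochastically dominated errors. In every case the convergence is uniform on compact subsets of $(0,1)$, and only unconditional moments are needed.

**Keywords:** regression function, martingale difference, consistency, self-normalization

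**MSC 2020:** 60F15, 62G05

## 1 Introduction

A kernel estimate of a regression function is the sum of a Riemann sum and a weighted sum of the errors. For heavy-tailed errors, the second sum is usually handled by truncation. The bounded parts are recentred and put into an exponential inequality, and the remainders need a separate argument. Here we apply an exponential inequality to the errors themselves, so that no remainder arises.

### 1.1 Priestley-Chao estimate

Given observations $Y_i$ of a function $g$ at ordered points $x_i\in[0,1]$, Priestley and Chao [1] proposed the estimate

$$g_n(x)=\sum_{i=1}^n a_{ni}(x)Y_i,\qquad a_{ni}(x)=\frac{x_i-x_{i-1}}{h_n}K\left(\frac{x-x_i}{h_n}\right),\tag{1.1}$$

with kernel $K$ and bandwidth $h_n$. Benedetti [2] studied its strong convergence for independent errors. Negatively associated errors were treated by Yang and Wang [3], widely orthant dependent errors by He [4], and extended negatively dependent errors by Wu et al. [5].

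The closest work is that of Chen [6], who extended results of Li [7] and Yin et al. [8] for martingale differences. The proofs in [6] use three truncation levels, a moment generating function estimate for the recentred variables, Azuma's inequality, the conditional Borel-Cantelli lemma, Kronecker's lemma and two results quoted from [3]. We know of no later simplification.

Our proof assumes none of these tools. It rests on a single bound, Lemma 3.3, which holds for every martingale difference sequence and contains a free scale parameter. Two choices of that parameter give the first two theorems, and the other two are special cases. Every almost sure bound in these proofs comes from the fact that a nonnegative random variable with finite mean is finite.

Several ingredients are known in some form:

- Subtracting both an observed and a predictable penalty in the exponent, as in Lemma 3.2, is an idea from Bercu and Touati [9], Delyon [10] and Fan et al. [11]. Lemma 5.1 of [11] uses penalties of power type. We use $\min\{t^2,|t|\}$, which lets one bound serve for all four theorems.
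- The passage to a finite grid is standard and also appears in [6].
- Lemma 3.1 is due to Yang and Wang [3].
- The summation (4.1) is the usual calculation behind the Marcinkiewicz-Zygmund strong law [12].

All of them are proved below. Section 2 contains the statements, Section 3 three lemmas, and Section 4 the proofs of the theorems and the counterexample.

## 2 Main results

The model is

$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$

where $\{\varepsilon_i,\mathcal F_i\}$ is a martingale difference sequence. The nonrandom points $0\le x_0\le x_1\le\dots\le x_n\le1$ depend on $n$ and span the interval in the limit: $x_0\to0$ and $x_n\to1$. This convention is implicit in [6] and is necessary (Remark 3.1). Put

$$\delta_n=\max_{1\le i\le n}(x_i-x_{i-1}),\qquad w_n=\delta_n/h_n .$$

We work under the regularity conditions of [6]:

(a) $K$ is bounded and integrable on $\mathbb R$, with $\int K(u)\,du=1$.

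(b) $g$ and $K$ are Lipschitz of orders $\alpha>0$ and $\beta>0$, respectively.

(c) $\delta_n\to0$.

(d) $0<h_n\to0$ and $(w_n^\beta+\delta_n^\alpha)/h_n\to0$.

We write $\log x=\ln\max\{x,e\}$. The letter $C$ stands for nonrandom constants, while the constant in an almost sure $O(\cdot)$ may be random.

**Theorem 2.1.** *Let* (a)–(d) *hold and let $1<r<2$. Suppose that*

(i) *there are a constant $b$ and a random variable $X$ with $\mathbb E|X|^r<\infty$ such that $\mathbb P\{|\varepsilon_i|>t\}\le b\,\mathbb P\{|X|>t\}$ for all $i\ge1$ and $t\ge0$;*

(ii) $w_n=o\big(n^{-1/r}(\log n)^{1/r-1}\big)$.

*Then*

$$\lim_{n\to\infty}g_n(x)=g(x)\quad\text{a.s.},\qquad\forall x\in(0,1),\tag{2.2}$$

*and*

$$\lim_{n\to\infty}\sup_{x\in[\tau,1-\tau]}|g_n(x)-g(x)|=0\quad\text{a.s.},\qquad\forall\tau\in(0,1/2).\tag{2.3}$$

**Theorem 2.2.** *Let* (a)–(d) *hold and let $1<r<2$. Suppose that*

(i) $\sup_i\mathbb E|\varepsilon_i|^r<\infty$;

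(ii) $w_n=o\big(n^{-1/r}(\log n)^{-1-1/r}\big)$.

*Then* (2.2) *and* (2.3) *hold.*

**Remark 2.1.** Theorem 2.1 of [6] asserts (2.2) under the rate in our Theorem 2.1, with (i) replaced by

$$\sup_{i\ge1}\mathbb E(|\varepsilon_i|^r\mid\mathcal F_{i-1})\le b\quad\text{a.s.}\tag{2.4}$$

That statement is false, by Proposition 2.5 below. Its proof replaces $\varepsilon_i$ by $\varepsilon_1$ in [6, (4.10)], and so treats the errors as identically distributed. For such errors, (2.4) implies our condition (i) with $X=\varepsilon_1$. Thus Theorem 2.1 contains the result that the argument of [6] supports, and adds uniform convergence.

**Remark 2.2.** Theorem 2.2 contains [6, Theorem 2.2], whose uniform conclusion we write as (2.3). It weakens (2.4) to an unconditional bound and omits the hypothesis that $n^dh_n\to\infty$ for some $d>0$.

The results for errors with exponential moments are special cases of these two theorems.

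**Theorem 2.3.** *Let* (a)–(d) *hold. Suppose that*

(i) $\sup_i\mathbb E\exp(|\varepsilon_i|)<\infty$;

(ii) $w_n=O\big(\sqrt{n^{-1-\delta}\log n}\,\big)$ *for some* $0<\delta<1$.

*Then* (2.2) *and* (2.3) *hold.*

**Theorem 2.4.** *Let* (a)–(d) *hold and let $1<r<2$. Suppose that*

(i) $\sup_i\mathbb E\exp(|\varepsilon_i|^r)<\infty$;

(ii) $w_n=o\big(n^{-1/r}(\log n)^{1/r-1}\big)$.

*Then* (2.2) *and* (2.3) *hold.*

These contain [6, Theorem 2.3], which gives only (2.2), and [6, Theorem 2.4], which assumes a conditional moment bound and $n^dh_n\to\infty$.

**Proposition 2.5.** *For every $1<r<2$, there is a model with independent symmetric errors that satisfies* (a)–(d), (2.4) *and condition* (ii) *of Theorem 2.1, and in which* (2.2) *fails at $x=1/2$.*

## 3 Auxiliary results

Let

$$S_n(x)=g_n(x)-\mathbb Eg_n(x)=\sum_{i=1}^na_{ni}(x)\varepsilon_i .$$

The first lemma deals with the bias, and the other two with $S_n$.

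**Lemma 3.1.** *Under* (a)–(d), *$\mathbb Eg_n\to g$ uniformly on $[\tau,1-\tau]$ for every $\tau\in(0,1/2)$.*

**Proof.** The mean $\mathbb Eg_n(x)$ is a Riemann sum for $u\mapsto h_n^{-1}K((x-u)/h_n)g(u)$. Since $g$ and $K$ are bounded and Lipschitz, this function oscillates by at most $C(w_n^\beta+\delta_n^\alpha)/h_n=o(1)$ on each $[x_{i-1},x_i]$. Hence, uniformly in $x$,

$$\mathbb Eg_n(x)=\int_{(x-x_n)/h_n}^{(x-x_0)/h_n}K(v)g(x-h_nv)\,dv+o(1).\tag{3.1}$$

For large $n$ and all $x\in[\tau,1-\tau]$, the range of integration contains $\{|v|\le h_n^{-1/2}\}$. As $\int K=1$, we get

$$|\mathbb Eg_n(x)-g(x)|\le Ch_n^{\alpha/2}+C\int_{|v|>h_n^{-1/2}}|K(v)|\,dv+o(1)\to0.\qquad\square$$

**Remark 3.1.** Formula (3.1) does not use $x_0\to0$ or $x_n\to1$. If either limit fails, take $g\equiv1$ and zero errors. Then (3.1) gives $g_n(x)\to0$ along a subsequence for $x$ near the corresponding endpoint, so (2.2) fails.

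For $t\in\mathbb R$ and $\lambda>0$, define

$$\phi(t)=\min\{t^2,|t|\},\qquad V_n(\lambda)=\sum_{i=1}^n\Big\{\phi(\lambda\varepsilon_i)+\mathbb E\big(\phi(\lambda\varepsilon_i)\mid\mathcal F_{i-1}\big)\Big\}.$$

The function $\phi$ increases with $|t|$, and $|t|-1\le\phi(t)\le|t|^r$ for $1\le r\le2$.

**Lemma 3.2.** *For all $\lambda>0$ and all constants $c_1,\dots,c_n\in[-1,1]$,*

$$\mathbb E\exp\Big(\lambda\Big|\sum_{i=1}^nc_i\varepsilon_i\Big|-V_n(\lambda)\Big)\le2 .$$

**Proof.** For $|c|\le1$ and $t\in\mathbb R$,

$$e^{ct-\phi(t)}\le1+ct+\phi(t).$$

If $|t|\le1$, this follows from $e^u\le1+u+u^2$ for $|u|\le1$. If $|t|>1$, the left side is at most $1$ and the right side is at least $1$.

Take $c=c_i$ and $t=\lambda\varepsilon_i$. Since $\mathbb E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $1+u\le e^u$,

$$\mathbb E\Big(\exp\big\{\lambda c_i\varepsilon_i-\phi(\lambda\varepsilon_i)-\mathbb E(\phi(\lambda\varepsilon_i)\mid\mathcal F_{i-1})\big\}\Bigm|\mathcal F_{i-1}\Big)\le1 .$$

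Successive conditioning gives $\mathbb E\exp(\lambda\sum_i c_i\varepsilon_i-V_n(\lambda))\le1$. Add the same bound for the constants $-c_i$. $\square$

**Lemma 3.3.** *Under* (a)–(d), *for any nonrandom sequence $\lambda_n>0$,*

$$\sup_{x\in[0,1]}|S_n(x)|=O\Big(\frac{w_n}{\lambda_n}\big(V_n(\lambda_n)+\log n\big)\Big)\quad\text{a.s.}$$

**Proof.** We have $n\delta_n\ge x_n-x_0\to1$, and $w_n\to0$ by (d). So there is $n_0$ such that $w_n>0$ and $h_n=\delta_n/w_n\ge1/n$ for $n\ge n_0$. For these $n$, put $\kappa=\sup|K|$, $V_n=V_n(\lambda_n)$ and

$$c_{ni}(x)=\frac{a_{ni}(x)}{\kappa w_n}\in[-1,1],\qquad T_n(x)=\lambda_n\sum_{i=1}^nc_{ni}(x)\varepsilon_i=\frac{\lambda_nS_n(x)}{\kappa w_n}.$$

Fix an integer $q\ge1+1/\beta$ and let $G_n=\{jn^{-q}:1\le j\le n^q\}$. By Lemma 3.2,

$$W=\sum_{n\ge n_0}\sum_{y\in G_n}n^{-q-2}\exp\big(|T_n(y)|-V_n\big)$$

has mean at most $2\sum n^{-2}$, so $W<\infty$ a.s. Each term is at most $W$, and therefore

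$$|T_n(y)|\le V_n+(q+2)\log n+\log W,\qquad y\in G_n,\ n\ge n_0.\tag{3.2}$$

Every $x\in[0,1]$ lies within $n^{-q}$ of some $y\in G_n$. By (b), $|c_{ni}(x)-c_{ni}(y)|\le C(n^{-q}/h_n)^\beta\le C/n$. Using $|t|\le1+\phi(t)$, we obtain

$$|T_n(x)-T_n(y)|\le\frac Cn\sum_{i=1}^n|\lambda_n\varepsilon_i|\le C(1+V_n).\tag{3.3}$$

Adding (3.2) and (3.3) proves the lemma. $\square$

## 4 Proof of main results

Since (2.3) implies (2.2), Lemma 3.1 reduces each theorem to showing that $\sup_x|S_n(x)|\to0$ a.s. We apply Lemma 3.3 with $\lambda_n$ chosen so that $V_n(\lambda_n)=O(\log n)$ a.s.

**Proof of Theorem 2.1.** Let $\mu_k=(k2^{-k})^{1/r}$, so that $\mu_{k+1}/\mu_k\le(3/4)^{1/r}$ for $k\ge2$. For $t\ne0$,

$$\sum_{k\ge2}\mu_k^{-r}\phi(\mu_kt)=|t|^r\sum_{k\ge2}\min\big\{|\mu_kt|^{2-r},|\mu_kt|^{1-r}\big\}\le C|t|^r.\tag{4.1}$$

Indeed, split the second sum according to whether $|\mu_kt|\le1$ or $|\mu_kt|>1$. The two parts are bounded by geometric series with first term $1$ and ratios $(3/4)^{(2-r)/r}$ and $(3/4)^{(r-1)/r}$, respectively.

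Condition (i) gives $\mathbb E\phi(\mu_k\varepsilon_i)\le b\,\mathbb E\phi(\mu_kX)$. Hence

$$\mathbb E\sum_{k\ge2}\frac{V_{2^k}(\mu_k)}{k}\le2b\,\mathbb E\sum_{k\ge2}\mu_k^{-r}\phi(\mu_kX)\le C\,\mathbb E|X|^r<\infty,$$

and so $V_{2^k}(\mu_k)=O(k)$ a.s. Take $\lambda_n=\mu_k$ for $2^{k-1}\le n<2^k$. Then $V_n(\lambda_n)\le V_{2^k}(\mu_k)=O(\log n)$ a.s., and $1/\lambda_n\le C(n/\log n)^{1/r}$. By Lemma 3.3 and (ii),

$$\sup_x|S_n(x)|=O\big(w_nn^{1/r}(\log n)^{1-1/r}\big)=o(1)\quad\text{a.s.}\qquad\square$$

**Proof of Theorem 2.2.** By (i),

$$Z=\sum_{i\ge1}\frac{|\varepsilon_i|^r+\mathbb E(|\varepsilon_i|^r\mid\mathcal F_{i-1})}{i(\log i)^2}$$

has finite mean, so $Z<\infty$ a.s. Take $\lambda_n=(n\log n)^{-1/r}$. Since $\phi(t)\le|t|^r$, we have $V_n(\lambda_n)\le\lambda_n^r\,n(\log n)^2Z=Z\log n$. By Lemma 3.3 and (ii),

$$\sup_x|S_n(x)|=O\big(w_nn^{1/r}(\log n)^{1+1/r}\big)=o(1)\quad\text{a.s.}\qquad\square$$

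**Proof of Theorem 2.3.** Choose $r$ with $2/(1+\delta)<r<2$. Since $|t|^r\le2e^{|t|}$ and $1/r<(1+\delta)/2$, both conditions of Theorem 2.2 hold. $\square$

**Proof of Theorem 2.4.** Markov's inequality gives $\mathbb P\{|\varepsilon_i|>t\}\le Ce^{-t^r}$. So Theorem 2.1 applies, with $|X|^r$ a standard exponential variable. $\square$

It remains to give the counterexample, which plays no part in the proofs above.

**Proof of Proposition 2.5.** Put $u_n=(n\log n)^{1/r}$ and take

$$g\equiv0,\qquad K(v)=\max\{1-|v|,0\},\qquad x_i=i/n,\qquad h_n=u_n/n .$$

Then $h_n\to0$, $w_n=1/u_n$ and $(w_n+\delta_n)/h_n=n/u_n^2+1/u_n\to0$. So (a)–(d) hold with $\alpha=\beta=1$. Condition (ii) of Theorem 2.1 holds because

$$w_nn^{1/r}(\log n)^{1-1/r}=(\log n)^{1-2/r}\to0 .$$

Let the $\varepsilon_i$ be independent, with their natural filtration, and let

$$\mathbb P\{\varepsilon_i=u_i\}=\mathbb P\{\varepsilon_i=-u_i\}=\frac1{2i\log i},\qquad\mathbb P\{\varepsilon_i=0\}=1-\frac1{i\log i}.$$

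They are martingale differences, and (2.4) holds with $b=1$. By the second Borel-Cantelli lemma, the set $J=\{m:\varepsilon_m\ne0\}$ is a.s. infinite.

Given $J$, the signs of the nonzero errors are independent and uniform. For $m\in J$, reversing the sign of $\varepsilon_m$ changes $g_{2m}(1/2)$ by an amount of modulus

$$2u_m\,a_{2m,m}(1/2)=2u_m/u_{2m},$$

which tends to $2^{1-1/r}>1$. For large $m\in J$, at least one of the two values of $g_{2m}(1/2)$ therefore has modulus at least $1/2$. Thus the event $A_m=\{|g_{2m}(1/2)|\ge1/2\}$ satisfies $\mathbb P(A_m\mid J)\ge1/2$ for these $m$, and

$$\mathbb P(A_m\text{ infinitely often}\mid J)\ge\limsup_{m\to\infty}\mathbb P(A_m\mid J)\ge\tfrac12\quad\text{a.s.}$$

With probability at least $1/2$, then, $g_n(1/2)$ does not converge to $g(1/2)=0$. $\square$
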